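# Two Publicly-Known Algorithms Suffice: Safe Micro-Data Disclosure at a Constant-Factor Loss in *l*-Diversity for Groups of Size Ω(*l* log *N*)

Claude

*Autonomous unpublished manuscript*

## Abstract

Releasing the most useful $l$-diverse generalization of a table may violate $l$-diversity, because an adversary who knows the algorithm learns that every better generalization was rejected. Safe algorithms, such as the $k$-jump algorithms, prevent this inference but come with no bound on the utility they give up. In this paper, we bound the cost of safety, for the frequency form of $l$-diversity and an adversary with a uniform prior.

Consider tables with $N$ records and any sequence of generalizations, ordered independently of the sensitive values, whose groups have at least $Cl\ln N$ records for an absolute constant $C$. We prove that there are two deterministic, publicly-known algorithms, both safe for $l$-diversity, such that on every table at least one does as well as the *unsafe optimum* for $50l$-diversity. The bound is independent of the number of generalizations, which may be exponential.

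One algorithm is not enough: it must sometimes lose a factor $\Omega(N^{1/3})$ in $l$. For $l\ge100$, the logarithmic group size is necessary. With no condition on group size, the worst-case factor lies between $\Omega(\log N/\log\log N)$ and $O(\log N)$. The general construction is not efficient, but we give a polynomial-time version for $n$ explicitly listed generalizations whose groups have at least $Cl\ln(nN)$ records.

## 1 Introduction

A data owner who publishes micro-data wants the release to be as informative as the privacy requirement allows. The usual method divides the individuals into groups and reveals only the multiset of sensitive values in each group. Such a *generalization* is *$l$-diverse* if no value makes up more than a $1/l$ fraction of any group. The *naive algorithm* tries the candidate generalizations in order of utility and releases the first $l$-diverse one.

The naive algorithm is unsafe once it is public [17, 20]. Table 1 gives an example with $l=2$. The preferred function $g_1$ fails on $t_0$, so $g_2(t_0)$ is released. Twenty-four tables agree with this release, but $g_1$ fails on only four of them. In all four, Ann and Ben have cancer.

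| Name | Group under $g_1$ | Group under $g_2$ | Table $t_0$ | A decoy $t_1$ |
|---|---|---|---|---|
| Ann | 1 | 1 | cancer | flu |
| Ben | 1 | 1 | cancer | cold |
| Cal | 2 | 1 | flu | cancer |
| Dee | 2 | 1 | cold | cancer |
| Eli | 2 | 2 | asthma | asthma |
| Fay | 2 | 2 | ulcer | ulcer |

*Table 1: Two Generalization Functions, a Micro-Data Table, and a Decoy*

Privacy must therefore be evaluated on the *disclosure set*, which consists of the tables that would actually have led to the release. Liu, Wang, Zhang and Zhu [10] build a large family of safe algorithms on this principle, the $k$-jump algorithms. They prove that its members have incomparable utility, and they suggest choosing one at random. This leaves the underlying question open. Is there a family of safe algorithms in which a random member is nearly as useful as the naive algorithm, whatever the table?

The $k$-jump family is not of this kind. On $t_0$, each of its members discloses nothing. There is another way to treat $t_0$, however. Suppose the algorithm also uses $g_2$ on the four consistent tables in which Cal and Dee have cancer, such as $t_1$. The disclosure set then has eight tables and is 2-diverse. We call the added tables *decoys*.

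A decoy loses utility, and it can protect only one release. With exponentially many generalizations, as in local recoding, exponentially many releases may compete for the same decoys. Our main technical result is that this competition can be avoided.

The paper makes three contributions. Throughout, the adversary has a uniform prior and the order of the generalizations does not depend on the sensitive values, as in [10].

First, we answer the above question, up to a constant factor in $l$. Let $K\ge2$, and suppose every group has at least $10^4\,l\ln(KN)$ members. Then there are $K$ deterministic algorithms, each safe for $l$-diversity, such that on every table *all but at most one* of them do as well as the naive algorithm for $50l$-diversity (Theorem 1). Nothing is kept secret, not even the choice among them. Neither the number of generalizations nor the form of the utility measure enters the bound. Without the condition on group size, the factor 50 becomes $O(\log(KN))$ (Corollary 1).

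Second, for $n$ explicitly listed functions with groups of size at least $10^4\,l\ln(KNn)$, we obtain such a family from a public random seed. Its members run in polynomial time and use no recursion (Theorem 2).

Third, we show that the form of the guarantee is necessary. A single safe algorithm can be forced to lose a factor $\Omega(N^{1/3})$, even when the groups are large (Theorem 3). A fixed number of algorithms can guarantee a constant factor $\gamma\le l/2$ only if groups have size $\Omega(l\log N)$, and small groups can force a factor $\Omega(\log N/\log\log N)$ (Theorem 4).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 presents the decoy strategy, and Section 5 proves its utility guarantee. Section 6 gives the polynomial-time version, Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Related Work

### 2.1 Micro-Data Disclosure

Generalization was developed for $k$-anonymity [13, 14], and $l$-diversity [11] was introduced to protect the sensitive values inside a group. Hardness and approximation results for $l$-diversity appear in [19]. These results concern the released table and do not account for knowledge of the algorithm.

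### 2.2 Disclosure by Publicly-Known Algorithms

Inference from the algorithm was identified by Wong et al. [17] and by Zhang, Jajodia and Brodsky [20]. The exclusive strategy [21] and the $k$-jump strategy [10] are safe for any sequence of generalizations. They enumerate possible tables, and their utility is compared only with that of other safe strategies. Xiao, Tao and Koudas [18] and Jin, Zhang and Das [6] give efficient safe algorithms built on particular grouping procedures, and evaluate their utility experimentally.

Closest in spirit is the work of Cormode, Li, Li and Srivastava [4]. They show that for certain algorithms, including a class with a symmetry property, knowledge of the algorithm increases the adversary's confidence by only a constant factor. Our constant factor is measured against the exact optimum over an arbitrary sequence. Theorem 3 shows that no single deterministic algorithm has such a guarantee in general.

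A generalization can also be selected under differential privacy [3, 9]. The general error bound for private selection by the exponential mechanism [12] grows with the logarithm of the number of candidates. For local recoding, that logarithm is at least linear in $N$.

### 2.3 Combinatorial Techniques

Conditioning a family of sets on a maximally over-represented subset leaves a *spread* family. This idea is central to sunflower bounds [1], density-restoring partitions [5] and spread approximations [8]. We borrow it, together with the practice of removing such pieces one at a time. The new ingredient is a quadratic penalty that depends on each table's own best generalization. Its use through the Cauchy–Schwarz inequality resembles Talagrand's convex distance [15]. Letting other inputs imitate a sensitive one goes back to randomized response [16].

## 3 The Model

Section 3.1 describes tables and generalizations, and Section 3.2 describes algorithms. The model is that of [10], with the highest ratio of a sensitive value as the privacy property. Table 2 collects the notation.

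| Symbol | Meaning |
|---|---|
| $N$, $T$ | Number of records, set of possible tables |
| $g_1,\dots,g_n$ | Generalization functions, best first |
| $k$ | Lower bound on group size (not a jump distance) |
| $per_i(t)$, $ds_a(t)$ | Permutation set, disclosure set |
| $\rho_i(t)$, $\rho(D)$ | Highest ratio in a generalization, in a set of tables |
| $naive_l(t)$ | Index chosen by the naive algorithm |

*Table 2: Notation*

### 3.1 Tables and Generalizations

Let $U$ be a set of $N$ individuals whose quasi-identifiers are public. Fix a multiset of $N$ sensitive values, and let $S$ be the set of values occurring in it. Let $T$ be the set of all assignments of this multiset to $U$. We regard a table $t\in T$ as the set of its $N$ pairs $(u,s)\in U\times S$. Every generalization reveals the multiset, so different multisets can be treated separately.

A *generalization function* is a partition of $U$ into groups. We are given distinct functions $g_1,\dots,g_n$ in non-increasing order of utility, so $n\le N^N$. The sequence is otherwise arbitrary. For example, it may consist of all partitions into groups of size at least $k$, sorted by any cost computed from the quasi-identifiers.

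A *cell* of $g_i$ is a set $\Gamma=B\times\{s\}$, where $B$ is a group of $g_i$ and $s\in S$. The cells of $g_i$ partition $U\times S$, and there are at most $N^2$ of them. The *release* $g_i(t)$ consists of the index $i$ and the counts $|t\cap\Gamma|$ for all these cells. Its *permutation set* $per_i(t)$ is the set of tables with the same counts, and its *ratio* is

$$\rho_i(t)=\max_\Gamma \frac{|t\cap\Gamma|}{|\Gamma|}.$$

The release is $l$-diverse if $\rho_i(t)\le1/l$. For a release $c$, the expressions $y\in c$ and $|c|$ refer to its permutation set.

### 3.2 Naive and Safe Algorithms

An *algorithm* is a map $a:T\to\{1,\dots,n,\infty\}$. On input $t$ it releases $g_{a(t)}(t)$, or nothing if $a(t)=\infty$. A smaller index means better utility. The naive algorithm is

$$naive_l(t)=\min\{i:\rho_i(t)\le 1/l\},\qquad\min\emptyset=\infty.$$

For a nonempty set $D\subseteq T$, let $\rho(D)$ be the largest fraction of its tables that contain a common pair $(u,s)$.

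**Definition 1 (Safe Algorithm).** *If $a(t)<\infty$, the disclosure set of $t$ is $ds_a(t)=\{y\in per_{a(t)}(t):a(y)=a(t)\}$. The algorithm $a$ is $l$-safe if $\rho(ds_a(t))\le1/l$ whenever $a(t)<\infty$.*

As in [10], disclosing nothing counts as safe. We note in Section 5.4 that the main result does not depend on this convention.

The following observation is essentially Lemma 3 of [10]. It shows that the naive algorithm is an upper bound on the utility of every safe algorithm.

**Lemma 1.** *If $a$ is $l$-safe and $a(t)=i<\infty$, then $\rho_i(t)\le1/l$. In particular, $a(t)\ge naive_l(t)$ for all $t$.*

*Proof.* Every table in $ds_a(t)$ has exactly $|t\cap\Gamma|$ pairs in a cell $\Gamma$ of $g_i$. Hence some pair of $\Gamma$ belongs to at least a $|t\cap\Gamma|/|\Gamma|$ fraction of these tables. □

## 4 Decoy Strategy

We define the family of algorithms in Section 4.1 and prove its safety in Section 4.2. In Sections 4 to 6, unless stated otherwise, $l\ge1$, $K\ge2$ is an integer, and every group has at least $k\ge10^4\,l\ln(KN)$ members. We put

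$$\alpha=\frac1{50l},\qquad H=\alpha k\ge200\ln(KN),\qquad b(t)=naive_{50l}(t).$$

Since $k\le N$, we have $N>1000$ and $K\le e^N$.

### 4.1 The Algorithm Family $a_1,\dots,a_K$

The strategy starts from an algorithm that may be unsafe, and from a rate at which each release recruits decoys.

**Definition 2 (Decoy Plan).** *A decoy plan consists of the following.*

- *An algorithm $\sigma$ with $\sigma(t)=1$ exactly when $\rho_1(t)\le49\alpha$.*
- *A set $\mathcal C$ of releases, each of index greater than 1 and ratio at most $49\alpha$, which includes every release of index greater than 1 made by $\sigma$.*
- *A positive number $p_c$ for each $c\in\mathcal C$.*

*Let $m_c$ be the number of tables on which $\sigma$ makes the release $c$. We require*

$$p_c|c|\ge(KN)^{10}\max(m_c,1)\quad\text{for all }c\in\mathcal C,\tag{1}$$

$$K\sum_{c\in\mathcal C:\ y\in c}p_c\le\frac1{5N}\quad\text{for all }y\in T.\tag{2}$$

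Condition (1) gives every release enough decoys. Condition (2) says that no table is in excessive demand.

Given a plan, we assign at most one random *label* to each table $y$. For each $j\in\{1,\dots,K\}$ and each $c\in\mathcal C$ containing $y$, the label is $(j,c)$ with probability $p_c$. This is possible by (2). The labels are drawn once and made public. They define the deterministic algorithms in Table 3.

> **Input:** Table $t$
> **Output:** An index, or $\infty$
> **Method:**
> 1. **If** $t$ has the label $(j,c)$ for some $c$ **then return** the index of $c$;
> 2. **Return** $\sigma(t)$.

*Table 3: The Algorithm $a_j$*

On every table, all but at most one of $a_1,\dots,a_K$ agree with $\sigma$.

### 4.2 Safety of the Family

We first note that permutation sets are large.

**Lemma 2.** *A release $c$ of ratio at most $49\alpha$ has $|c|\ge2^{k/100}$.*

*Proof.* Fix a table in $c$ and a group $B$. Choose a maximal collection of disjoint couples in $B$ whose two members have different values. The remaining members share one value, so there are at most $49\alpha|B|\le0.98|B|$ of them. Hence there are at least $k/100$ couples. Exchanging the values within each subset of the couples gives distinct tables in $c$. □

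We use the following inequality of Bellare and Rompel [2]. If $w\ge4$ is even and $F$ is a sum of $w$-wise independent variables with values in $[0,1]$, then for every $A>0$,

$$\Pr\big[|F-\mathbb EF|\ge A\big]\le8\left(\frac{w\,\mathbb EF+w^2}{A^2}\right)^{w/2}.\tag{3}$$

**Lemma 3.** *Fix a decoy plan, and let the labels of the tables be $20N$-wise independent. With probability at least $1-N^{-N}$, the following holds. For every $j$, every release made by $a_j$, and every pair $(u,s)$, the fractions of tables containing $(u,s)$ in the disclosure set and in the permutation set differ by at most $1/N$. In that event, every $a_j$ is $l$-safe.*

*Proof.* Put $\varepsilon=1/(5N)$. Any release of $a_j$ either lies in $\mathcal C$, or has index 1 and ratio at most $49\alpha$. Fix $j$ and a release $c$ of one of these two kinds. Let $D$ be the set of tables on which $a_j$ makes this release. Let $E$ be either the permutation set of $c$, or the set of its tables that contain a given pair.

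1. If $c\in\mathcal C$, put $M=p_c|c|$ and let $F$ count the tables in $E$ with the label $(j,c)$. Then $\mathbb EF=M|E|/|c|$. By (1), $0\le|D\cap E|-F\le m_c\le\varepsilon M$.
2. If $c$ has index 1, put $M=|c|$ and let $F$ count the tables in $E$ with no label of the form $(j,\cdot)$. Then $F=|D\cap E|$. By (2), $\big|\mathbb EF-|E|\big|\le\varepsilon M$.

In both cases $\mathbb EF\le M$, and $M\ge N^{10}$ by (1) or Lemma 2. Thus (3) gives

$$\Pr\big[|F-\mathbb EF|\ge\varepsilon M\big]\le8\,(1000N^3/M)^{10N}\le8N^{-10N}.$$

There are at most $Kn|T|(N^2+1)\le N^{4N}$ choices of $(j,c,E)$. So with probability at least $1-N^{-N}$, all of them satisfy

$$\left|\frac{|D\cap E|}{M}-\frac{|E|}{|c|}\right|\le2\varepsilon.$$

In particular, $|D|/M$ is within $2\varepsilon$ of 1. Therefore $|D\cap E|/|D|$ differs from $|E|/|c|$ by at most $4\varepsilon/(1-2\varepsilon)\le1/N$.

Finally, the fraction of a permutation set containing $(u,s)$ equals the frequency of $s$ in the group of $u$. Hence $\rho(D)\le49\alpha+1/N\le50\alpha=1/l$, where we used $\alpha N\ge H\ge1$. □

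## 5 Data Utility of the Decoy Strategy

It remains to find a plan with $\sigma(t)\le b(t)$ for every $t$. By (1) and (2), the task is to make the *load* $\sum_{c\ni y}m_c/|c|$ small at every table $y$. This sum can have $n-1$ terms, and we need a bound independent of $n$.

Call a table $x$ *exceptional* if $\rho_1(x)>49\alpha$ and $b(x)<\infty$. Only these tables need decoys. We show that every nonempty set of exceptional tables has a common fragment that occurs unusually often. Many of the tables containing the fragment can use the same generalization function. Shuffling values within the groups of that function rarely reproduces the fragment, so these tables add very little load.

Section 5.1 gives two estimates. Section 5.2 chooses the fragment, Section 5.3 chooses the common function, and Section 5.4 completes the plan.

### 5.1 Two Estimates

**Lemma 4.** *Let $\kappa\ge24\alpha$ and let $\Gamma$ be a cell. Suppose a random set $Z\subseteq\Gamma$ satisfies $\Pr[J\subseteq Z]\le A(\sqrt e\,\kappa)^{|J|}$ for all $J\subseteq\Gamma$. Then $\Pr\big[|Z|\ge1.9\kappa|\Gamma|\big]\le Ae^{-H/3}$.*

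*Proof.* We have

$$\mathbb E\,1.15^{|Z|}=\sum_{J\subseteq\Gamma}0.15^{|J|}\Pr[J\subseteq Z]\le A\exp(0.15\sqrt e\,\kappa|\Gamma|).$$

Apply Markov's inequality, using $1.9\ln1.15-0.15\sqrt e>0.018$ and $\kappa|\Gamma|\ge24H$. □

The second estimate bounds the chance that a shuffle preserves a fragment.

**Lemma 5.** *Let $\kappa\ge24\alpha$ and $I\subseteq x\in T$. Suppose $|I\cap\Gamma|\le\alpha|\Gamma|$ for every cell $\Gamma$ of $g_i$. For each pair $\omega$ in such a cell, put $\lambda_\omega=|I\cap\Gamma|/(\kappa|\Gamma|)$. Then the fraction $f$ of tables in $per_i(x)$ that contain $I$ satisfies*

$$\ln f\le|I|\ln\kappa+\sum_{\omega\in x}\lambda_\omega-|I|+\frac{|I|}{2H}.$$

*Proof.* Write $(v)_j=v(v-1)\cdots(v-j+1)$. Let $h(z)=z+(1-z)\ln(1-z)$, which is convex on $[0,1]$, with $h(1)=1$. We have $\int_{v-j}^v\ln z\,dz=j\ln v-v\,h(j/v)$. Also, $0\le\ln d-\int_{d-1}^d\ln z\,dz\le1/d$ for every integer $d\ge1$. Hence, for integers $0\le j\le v$ with $v\ge1$,

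$$0\le\ln(v)_j-j\ln v+v\,h(j/v)\le\frac j{v-j+1}.\tag{4}$$

Consider a group $B$ of size $m$. Let $v_s$ and $r_s$ be the numbers of pairs of $x$ and of $I$ in $B\times\{s\}$, and let $r=\sum_sr_s$. The groups are shuffled independently, and $B$ contributes the factor $\prod_s(v_s)_{r_s}/(m)_r$ to $f$.

Since $\sum_sv_s=m$, convexity gives $\sum_{s:v_s>0}v_s\,h(r_s/v_s)\ge m\,h(r/m)$. By (4), the logarithm of the factor is therefore at most

$$\sum_{s:\,r_s>0}r_s\left(\ln\kappa+\ln z_s+\frac1{v_s-r_s+1}\right),\qquad z_s=\frac{v_s}{\kappa m}.$$

We claim that the last two terms in the parentheses add up to at most $z_s-1+1/(2H)$.

- If $z_s\ge1/8$, then $v_s-r_s\ge\kappa m/8-\kappa m/24\ge2H$, and $\ln z_s\le z_s-1$.
- If $z_s<1/8$, then the two terms add up to at most $\ln z_s+1<-1$.

The sum of $r_sz_s$ over all groups and values is $\sum_{\omega\in x}\lambda_\omega$, which gives the result. □

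### 5.2 Choosing a Fragment

Fix a nonempty set $X$ of exceptional tables. For $x\in X$ and $I\subseteq x$, define the *penalty*

$$Q_x(I)=\sum_{\Gamma\text{ a cell of }g_{b(x)}}\frac{|I\cap\Gamma|^2}{4\alpha|\Gamma|}.$$

Its purpose is as follows. The pairs of a fragment raise the frequencies in their own cells, which makes the fragment easier to reproduce by shuffling. The penalty pays for this effect in advance.

Every cell in the sum satisfies $|x\cap\Gamma|\le\alpha|\Gamma|$. Adding a further pair of $x$ to a cell that already holds $R$ pairs of $I$ increases the penalty by $(2R+1)/(4\alpha|\Gamma|)\le1/2$. Thus, for $J\subseteq x\setminus I$,

$$0\le Q_x(I\cup J)-Q_x(I)\le|J|/2.\tag{5}$$

For $\kappa>0$ and $I\subseteq U\times S$, put

$$\Phi_\kappa(I)=\frac1{|X|}\sum_{x\in X:\ I\subseteq x}\kappa^{-|I|}e^{-Q_x(I)},\qquad G(\kappa)=\ln\max_I\Phi_\kappa(I).$$

Since $\Phi_\kappa(\emptyset)=1$, every maximizer is contained in a table and has at most $N$ pairs.

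**Lemma 6.** *There are $\kappa\in[24\alpha,24.5\alpha]$ and a maximizer $I$ of $\Phi_\kappa$ such that $G(\kappa)\ge H/4$ and $G(\kappa)\ge2|I|/H$.*

*Proof.* Let $\kappa_0=24.5\alpha$, and let $x$ be uniform in $X$. By (5), every set $J$ satisfies

$$\Pr[J\subseteq x]\le e^{G(\kappa_0)}(\sqrt e\,\kappa_0)^{|J|}.$$

As $x$ is exceptional, some cell of $g_1$ has $|x\cap\Gamma|>2\kappa_0|\Gamma|$. Lemma 4 and a union bound give $1\le N^2e^{G(\kappa_0)-H/3}$. Hence $G(\kappa_0)\ge H/4$. The same bound holds for all smaller $\kappa$.

Put $\kappa_j=\kappa_0e^{-2j/H}$, and let $I_j$ maximize $\Phi_{\kappa_j}$. If $G(\kappa_j)<2|I_j|/H$, then

$$G(\kappa_{j+1})\ge\ln\Phi_{\kappa_{j+1}}(I_j)=G(\kappa_j)+2|I_j|/H>2G(\kappa_j).$$

Suppose this happens for every $j\le j_0=\lfloor\log_2N\rfloor$. Then $NH/8\le G(\kappa_{j_0})<2N/H$, which is false. So some $j\le j_0$ has $G(\kappa_j)\ge2|I_j|/H$. Finally, $2j/H\le1/(100\ln2)<\ln(49/48)$, so $\kappa_j\ge24\alpha$. □

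### 5.3 Sharing a Generalization Function

The next lemma is the main step.

**Lemma 7.** *For every nonempty set $X$ of exceptional tables, there are an index $i$ and a nonempty set $Y\subseteq X$ such that every $x\in Y$ satisfies*

$$i\le b(x),\qquad\rho_i(x)\le49\alpha,\qquad\frac{|Y\cap per_i(x)|}{|per_i(x)|}\le(KN)^{-22}\,\frac{|Y|}{|X|}.$$

*Proof.* Take $\kappa$ and $I$ from Lemma 6, and write $r=|I|$ and $G=G(\kappa)$. On the tables of $X$ that contain $I$, define the probability distribution

$$\nu(x)=\frac{\kappa^{-r}e^{-Q_x(I)}}{|X|\,e^G}.$$

Write $\Delta_x(J)=Q_x(I\cup J)-Q_x(I)$ for $J\subseteq x\setminus I$. For every $J$ disjoint from $I$, the inequality $\Phi_\kappa(I\cup J)\le\Phi_\kappa(I)$ reads

$$\sum_{x\supseteq I\cup J}\nu(x)\,e^{-\Delta_x(J)}\le\kappa^{|J|}.\tag{6}$$

*Step 1: the index.* The penalties $Q_x(I)$ lie in $[0,N/2]$. So there is an integer $q\ge0$ for which

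$$Y_0=\{x\in X: I\subseteq x,\ q-1<Q_x(I)\le q\}$$

has $\nu(Y_0)\ge1/N$. Let $x^*$ minimize $b$ on $Y_0$, and put $i=b(x^*)$. Then $i\le b(x)$ for all $x\in Y_0$.

Since $I\subseteq x^*$, every cell of $g_i$ satisfies $|I\cap\Gamma|\le\alpha|\Gamma|$. Define $\lambda_\omega$ from these cells as in Lemma 5. Then

$$\sum_{\omega\in U\times S}\kappa\lambda_\omega=r,\qquad\sum_{\omega\in I}\lambda_\omega=\frac{4\alpha}{\kappa}\,Q_{x^*}(I)\le\frac q6.\tag{7}$$

*Step 2: the set $Y$.* We remove two kinds of tables from $Y_0$.

First, remove $x$ if $|(x\setminus I)\cap\Gamma|\ge1.9\kappa|\Gamma|$ for some cell of $g_i$. By (5) and (6), $\Pr_\nu[J\subseteq x\setminus I]\le(\sqrt e\,\kappa)^{|J|}$ for all $J$. By Lemma 4, the removed tables have $\nu$-measure at most $N^2e^{-H/3}\le1/(4N)$.

Second, put

$$M(x)=\sum_{J\subseteq x\setminus I}e^{-\Delta_x(J)}\prod_{\omega\in J}\lambda_\omega,$$

and remove $x$ if $M(x)>4Ne^r$. By (6) and (7), $\mathbb E_\nu M\le\prod_\omega(1+\kappa\lambda_\omega)\le e^r$. So these tables also have measure at most $1/(4N)$.

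Let $Y$ be what remains. Then $\nu(Y)\ge1/(2N)$. Each $x\in Y$ has $\nu(x)\le\kappa^{-r}e^{1-q-G}/|X|$, and hence

$$\frac{|Y|}{|X|}\ge\frac{\kappa^re^{q+G-1}}{2N}.\tag{8}$$

Fix $x\in Y$ for the rest of the proof. Every cell of $g_i$ satisfies $|x\cap\Gamma|\le(1.9\kappa+\alpha)|\Gamma|\le2\kappa|\Gamma|$. This gives $\rho_i(x)\le49\alpha$. Summing cell by cell, it also gives

$$\Lambda:=\sum_{\omega\in x}\lambda_\omega\le2r,\qquad W:=\sum_{\omega\in x}\lambda_\omega^2\le2\sum_{\omega\in I}\lambda_\omega\le\frac q3.\tag{9}$$

*Step 3: a sharper bound on $\Lambda$.* Form a random set $J\subseteq x\setminus I$ by including each pair independently with probability $\lambda_\omega/(1+\lambda_\omega)$. Then

$$M(x)=\mathbb E\,e^{-\Delta_x(J)}\prod_{\omega\in x\setminus I}(1+\lambda_\omega).$$

Jensen's inequality, the bound $\ln(1+z)\ge z-z^2/2$, and (7) give

$$\ln M(x)\ge\Lambda-\frac q6-\frac W2-\mathbb E\,\Delta_x(J).\tag{10}$$

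To bound the last term, let $\Gamma'$ range over the cells of $g_{b(x)}$, and put $\mu_{\Gamma'}=\sum_{\omega\in x\cap\Gamma'}\lambda_\omega$. Then $\mathbb E|J\cap\Gamma'|\le\mu_{\Gamma'}$ and $\mathbb E|J\cap\Gamma'|^2\le\mu_{\Gamma'}^2+\mu_{\Gamma'}$. Thus

$$\mathbb E\,\Delta_x(J)\le\sum_{\Gamma'}\frac{2|I\cap\Gamma'|\,\mu_{\Gamma'}+\mu_{\Gamma'}^2+\mu_{\Gamma'}}{4\alpha|\Gamma'|}.$$

We bound the contributions of the three terms in the numerator.

- Since $|x\cap\Gamma'|\le\alpha|\Gamma'|$, the Cauchy–Schwarz inequality gives $\mu_{\Gamma'}^2\le\alpha|\Gamma'|\sum_{\omega\in x\cap\Gamma'}\lambda_\omega^2$. So the middle terms contribute at most $W/4$.
- By Cauchy–Schwarz over the cells, the first terms then contribute at most $2\sqrt{Q_x(I)\cdot W/4}\le\sqrt{qW}$.
- The last terms contribute at most $\Lambda/(4H)\le r/(2H)$.

Substitute these bounds and (9) into (10). Since $\frac16+\frac16+\frac1{12}+\frac1{\sqrt3}<1$, we get $\ln M(x)\ge\Lambda-q-r/(2H)$. As $M(x)\le4Ne^r$, it follows that

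$$\Lambda-r\le q+\ln(4N)+\frac r{2H}.\tag{11}$$

*Step 4: the density.* Every table in $Y$ contains $I$. By Lemma 5, (11), and the bound $r/H\le G/2$ from Lemma 6,

$$\frac{|Y\cap per_i(x)|}{|per_i(x)|}\le4N\kappa^re^{q+r/H}\le4N\kappa^re^{q+G/2}.$$

By (8), this is at most $8eN^2e^{-G/2}\,|Y|/|X|$. Finally, $e^{-G/2}\le e^{-H/8}\le(KN)^{-25}$ and $8eN^2\le(KN)^3$. □

### 5.4 The Utility Guarantee

**Theorem 1.** *Let $l\ge1$ and $K\ge2$. Consider any sequence of generalization functions whose groups all have at least $10^4\,l\ln(KN)$ members. There are deterministic $l$-safe algorithms $a_1,\dots,a_K$ such that, for every table $t$,*

$$a_j(t)\le naive_{50l}(t)\quad\text{for all but at most one }j.$$

*Moreover, for every release of every $a_j$, the ratio of each pair $(u,s)$ in the disclosure set is within $1/N$ of its ratio in the permutation set.*

*Proof.* Let $X_1$ be the set of all exceptional tables. While $X_d$ is nonempty, apply Lemma 7 to obtain $i_d$ and $Y_d$. Set $\sigma(x)=i_d$ on $Y_d$, and continue with $X_{d+1}=X_d\setminus Y_d$. Note that $i_d\ne1$, because $\rho_{i_d}(x)\le49\alpha<\rho_1(x)$ on $Y_d$.

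Set $\sigma(t)=1$ when $\rho_1(t)\le49\alpha$. All remaining tables have $b(t)=\infty$, and we set $\sigma(t)=\infty$ on them. Thus $\sigma(t)\le b(t)$ everywhere.

Let $\mathcal C$ be the set of releases of index greater than 1 made by $\sigma$. For every $y\in T$, Lemma 7 gives

$$\sum_{c\in\mathcal C:\ y\in c}\frac{m_c}{|c|}=\sum_d\frac{|Y_d\cap per_{i_d}(y)|}{|per_{i_d}(y)|}\le(KN)^{-22}\sum_d\frac{|X_d|-|X_{d+1}|}{|X_d|}.$$

Here we used that a nonzero term has $per_{i_d}(y)=per_{i_d}(x)$ for some $x\in Y_d$. The last sum is at most $1+\frac12+\dots+\frac1{|T|}\le1+N\ln N\le N^2$. So the load is at most $(KN)^{-20}$.

Consequently, $p_c=(KN)^{10}m_c/|c|$ satisfies (1) and (2). Draw the labels independently, and fix an outcome for which the conclusion of Lemma 3 holds. □

The case $K=2$ gives the two algorithms of the title. For general $K$, the data owner can pick $j$ uniformly at random and announce it. Safety is then certain, and every table meets the benchmark with probability at least $1-1/K$. By Lemma 1, meeting the benchmark means doing as well as every $50l$-safe algorithm.

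The theorem does not exploit the convention that disclosing nothing is safe. To see this, append the one-group partition to the sequence if it is absent. If that partition is $50l$-diverse, our algorithms make a release on every table. If it is not, no release is $50l$-diverse, and always disclosing nothing meets the benchmark while revealing nothing about which table in $T$ is held.

**Corollary 1.** *For an arbitrary sequence, with no condition on group size, Theorem 1 holds with $50l$ replaced by $l'=10^4\,l\ln(KN)$.*

*Proof.* A function with a group smaller than $l'$ is never $l'$-diverse. Delete all such functions. If none remains, always disclose nothing. Otherwise apply Theorem 1 to the remaining sequence, and use $l'\ge50l$. □

## 6 Computational Complexity

The proof of Theorem 1 searches over fragments and sets of tables, and we claim no efficient implementation of it. If the group size may also depend on $\ln n$, the search is unnecessary. In that case we obtain polynomial time, whereas the bound for the $k$-jump algorithms in [10] is exponential.

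**Theorem 2.** *Let $l\ge1$ and $K\ge2$ be integers. Suppose $g_1,\dots,g_n$ are listed explicitly and all groups have at least $10^4\,l\ln(KNn)$ members. A public seed of $O(N^2\log N)$ random bits defines deterministic algorithms $a_1,\dots,a_K$ that run in time polynomial in $n$ and $N$. For each $T$, they satisfy the conclusions of Theorem 1 with probability at least $1-N^{-N}$ over the seed.*

*Proof.* We may now take $k\ge10^4\,l\ln(KNn)$, so that $H\ge200\ln(KNn)$. Put $\sigma(t)=1$ if $\rho_1(t)\le49\alpha$, and $\sigma(t)=b(t)$ otherwise. Let $\mathcal C$ consist of all releases of index greater than 1 and ratio at most $\alpha$. Give all of them the same rate $p$, a power of $1/2$ between $1/(10KNn)$ and $1/(5KNn)$. Then (2) holds.

To check (1), let $y$ be uniform in some $c\in\mathcal C$. Any $j$ given pairs, on distinct members of a group of size $m$, all belong to $y$ with probability at most $(\alpha m)^j/(m)_j\le(e\alpha)^j$. Hence $\Pr[J\subseteq y]\le(e\alpha)^{|J|}$ for every $J$. Applying Lemma 4 with $\kappa=24\alpha$ to the cells of $g_1$ gives

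$$m_c/|c|\le\Pr[\rho_1(y)>49\alpha]\le N^2e^{-H/3}\le(KNn)^{-64}.$$

Lemma 2 gives $|c|\ge(KNn)^{64}$. Together these imply (1).

Encode the tables injectively as elements of a binary field with $2^{O(N\log N)}$ elements, and with at least $1/p$ elements. The seed is a uniformly random polynomial of degree less than $20N$ over this field. Its values are uniform and $20N$-wise independent.

For a table $y$, read the first $\log_2(1/p)$ bits of the polynomial's value at $y$. Reserve one bit string for each of the $Kn$ pairs $(j,i)$. If the string is that of $(j,i)$ and $g_i(y)\in\mathcal C$, give $y$ the label $(j,g_i(y))$. Otherwise give it no label. Both the label and $\sigma(y)$ can be computed in polynomial time, and Lemma 3 applies. □

## 7 The Limits of Choosing Among Publicly-Known Algorithms

Section 7.1 shows that the $k$-jump family has no comparable guarantee. Section 7.2 shows that one algorithm cannot replace two, and Section 7.3 shows that the logarithmic group size is needed.

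### 7.1 The $k$-Jump Family

**Proposition 1.** *For all integers $k,l'\ge2$, there are two functions with groups of size at least $k$, and a table $t$ with $naive_{l'}(t)=2$, such that every $k$-jump algorithm for 2-diversity discloses nothing on $t$, whatever its jump distances.*

*Proof.* Let $g_1$ have a group $A$ of size $k$ and two groups of size $l'k$. Let $g_2$ merge $A$ with one of the others. In $t$, all members of $A$ have the value $s$, and everyone else has a value of their own. Then $naive_{l'}(t)=2$.

A $k$-jump algorithm releases $g_1$ whenever it is 2-diverse, and otherwise proceeds to $g_2$. The tables of $per_2(t)$ that reach $g_2$ all have more than $k/2$ copies of $s$ in $A$. So some member of $A$ has $s$ in more than half of them, and $g_2(t)$ is rejected. □

### 7.2 A Single Algorithm

**Theorem 3.** *Let $q\ge4$ be a power of 2 and $N=q^3$. There are a set $T$ and a sequence of functions, with all groups of size at least $q/2$, for which no 2-safe algorithm satisfies $a(t)\le naive_{q/2}(t)$ on every table.*

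*Proof.* The individuals are the pairs $(P,L)$, where $L$ is a non-vertical line in $\mathbb F_q^2$ and $P$ is a point of $L$. The table $t^*$ gives $(P,L)$ the value $P$, so each value occurs $q$ times. Let $T$ be the set of its rearrangements.

The last function $g_n$ groups the individuals by their lines. Before it come, in any order, all partitions into groups of size $q/2$ that are not 2-diverse on $t^*$. Thus $naive_{q/2}(t^*)=n$.

Suppose $a$ is as in the statement. By Lemma 1, $a(t^*)=n$. Take any $y\in ds_a(t^*)$. Since $a(y)=n$, no earlier function is $(q/2)$-diverse on $y$.

Fix a point $P$, and let $U_P$ consist of the $q$ individuals $(P,L)$. In $y$, the value of $(P,L)$ is a point of $L$. Distinct lines through $P$ have no other common point. So the members of $U_P$ whose value in $y$ is not $P$ have pairwise different values.

Suppose there are at least $q/2$ such members, and make $q/2$ of them into a group $A$. Sort everyone else by their value in $y$, and deal them cyclically into $2q^2-1$ groups of size $q/2$. As each value occurs at most $q$ times, no group repeats a value. The resulting partition is therefore $(q/2)$-diverse on $y$. It precedes $g_n$, because $t^*$ is constant on $A$. This is a contradiction.

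Hence, in every $y\in ds_a(t^*)$, more than half of the members of $U_P$ have the value $P$. Some member then has the value $P$ in more than half of the disclosure set, so $a$ is not 2-safe. □

For large $q$, these instances satisfy the hypothesis of Theorem 1 with $l=K=2$. On them, two algorithms achieve the factor 50, while one algorithm cannot achieve the factor $N^{1/3}/4$.

### 7.3 Small Groups

**Theorem 4.** *Let $\gamma\ge2$, $l\ge2\gamma$, $h\ge1$ and $K\ge1$ be integers. There is an instance with $N\le Kl(3\gamma)^{6\gamma h}$ and all groups of size at least $k=\gamma lh$ that has the following property. For any $K$ algorithms that are $l$-safe, there is a table $x$ with $naive_{\gamma l}(x)<\infty$ on which all of them disclose nothing.*

*Proof.* Put $w=lh$, $r=2\gamma h\le w$, and $d=K(3\gamma)^{5\gamma h}$. The individuals form $d$ *sites*. Site $j$ consists of disjoint sets $A_j$, $B_j$ and $Z_j$, of sizes $w$, $\gamma w$ and $2\gamma^2w$. A site has at most $3\gamma^2w$ members, which gives the bound on $N$.

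The function $g_j$ uses the groups $B_j$ and $A_j\cup Z_j$ at site $j$. At every other site $i$, it uses $A_i\cup B_i$ and $Z_i$. One value $s$ occurs $dr$ times, and every other value occurs once.

Call site $j$ *full* if it has exactly $r$ copies of $s$, all in $A_j$. Call it *light* if it has exactly $r$ copies, at most $h$ of them in $A_j\cup B_j$. Let $X$ be the set of tables with one full site and all other sites light. Let $Y$ be the set of tables with all sites light. Counting placements of $s$ gives

$$\frac{|X|}{|Y|}\ge d\,\frac{\binom wr}{\binom{3\gamma^2w}r}\ge d\,(3e\gamma^2)^{-r}\ge d\,(3\gamma)^{-4\gamma h}>K(h+1).\tag{12}$$

Let $x\in X$ have its full site at $j$. Since $h/(\gamma w)=r/(2\gamma^2w)=1/(\gamma l)$, the release $g_j(x)$ is $\gamma l$-diverse. For $i\ne j$, we have $\rho_i(x)\ge r/((\gamma+1)w)>1/l$. By Lemma 1, an $l$-safe algorithm can release only $g_j(x)$.

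Suppose it does, with disclosure set $D$. In every table of $D$, all sites other than $j$ are light, and site $j$ has $r$ copies of $s$, none of them in $B_j$. Such a table belongs to $Y$ whenever $A_j$ holds at most $h$ copies. By safety, the average number of copies in $A_j$ over $D$ is at most $w/l=h$. Markov's inequality gives $|D\cap Y|\ge|D|/(h+1)$.

The disclosure sets of different releases of one algorithm are disjoint. So each $l$-safe algorithm makes a release on at most $(h+1)|Y|$ tables of $X$. By (12), $K$ algorithms cannot cover $X$. □

The instances in Theorem 4 satisfy

$$k\ge\frac{l\,\ln\big(N/(Kl)\big)}{6\ln(3\gamma)}.$$

Fix $\gamma$, $l\ge2\gamma$ and $K$, and let $h$ grow. Then groups whose size is a small constant multiple of $l\ln N$ do not permit the factor $\gamma$. With $\gamma=50$, this shows that the group size in Theorem 1 is optimal up to a constant factor for fixed $K$ and $l\ge100$.

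Alternatively, fix $K$, take $h=1$ and $l=2\gamma$, and let $\gamma$ grow. Then $\gamma=\Omega(\log N/\log\log N)$. So the factor in Corollary 1, in the worst case over $l$, is optimal up to $O(\log\log N)$.

## 8 Conclusion

We have shown that, when groups have size at least a large constant times $l\ln N$, making the disclosure algorithm public costs only a constant factor in $l$, for any sequence of generalizations. The guarantee needs a choice among algorithms, as Liu et al. proposed, but the choice need not be secret. Two algorithms suffice, and one does not.

The constants are not optimized, and the results should be read asymptotically. They concern the frequency form of $l$-diversity under a uniform prior. They make no claim against adversaries who model correlations between quasi-identifiers and sensitive values [7].

Three questions remain open. The first is whether the factor 50 can be brought arbitrarily close to 1 for arbitrary sequences. The second is which implicitly described sequences admit an efficient version of Lemma 7. The third is whether the $\log\log N$ gap for small groups can be closed.
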